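# Copycat Generative Trees: Sharp Boosting Rates, from Matusita to Gini

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative tree can be trained by copying the decision tree that separates real from uniform data. Nock and Guillame-Bert (2022) proved that, under a weak hypothesis assumption with advantage $\delta$, this *copycat* training reaches risk $\xi$ within $(1/\xi)^{32/\delta^2}$ splits, provided the loss is Matusita's. For the log and square losses, which underlie C4.5 and CART, the known bounds are quasi-polynomial and exponential in $1/\xi$, even in supervised learning. We show that the unmodified greedy algorithm needs at most $(1/\xi)^{\ln 2/(2\delta^2)+10}$ splits with either loss. This exponent is within an additive constant of the best possible for any axis-parallel tree, however it is trained. The same leading term holds for a wide class of proper losses, symmetric or not, although some strictly proper losses admit no polynomial rate. For Matusita's loss, we find the worst-case risk exactly for every tree size. The results also apply to supervised tree induction, where they close the gap between the three splitting criteria analysed by Kearns and Mansour.

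## 1 Introduction

The success of decision trees (DTs) on tabular data rests on proper losses, simple models and boosting. Nock and Guillame-Bert (2022) carried these ingredients over to data generation with *generative trees* (GTs). Their end-to-end guarantee concerns copycat training, in which the generator reproduces the splits of a greedily grown DT. It is derived from the boosting theorem of Kearns and Mansour (1999), and it holds for Matusita's loss only.

The restriction reflects the supervised theory, which ranks the usual losses very unequally (Table 1). Later work improved the constant for Matusita's loss (Grossmann, 2006; Nock and Henecka, 2020), or covered noise and more general losses with exponential bounds (Blanc et al., 2022; Mansour et al., 2022). The analysis of generative forests (Nock and Guillame-Bert, 2024) allows asymmetric losses, but for one tree it guarantees a decrease in risk that is only logarithmic in the number of splits. The ranking has itself guided the choice of losses (Dietterich et al., 1996; Nock and Henecka, 2020). To our knowledge, no polynomial bound was known for the square or log loss. We make three contributions.

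**On losses**, we show that the ranking comes from the analysis. Greedy training with the square or log loss has a polynomial rate, with exponent at most $\ln 2/(2\delta^2)+10$ (Theorem 1). The same leading term holds for every loss whose curvature meets a regularity condition (Theorem 2). Some condition is necessary (Lemma 5).

**On algorithms**, we compute the exact worst-case risk of copycat training with Matusita's loss after any number of splits (Theorem 3).

**On models**, we prove a lower bound for all axis-parallel GTs and all losses (Theorem 4). It matches Theorem 3 exactly, and the exponent of Theorem 1 to within an additive 12.

| Loss | Earlier bound | This paper |
|---|---|---|
| Square | $\exp O(1/(\delta^2\xi^2))$ (Kearns and Mansour; Blanc et al.) | $(1/\xi)^{\frac{\ln 2}{2\delta^2}+10}$ |
| Log | $(1/\xi)^{O(\log(1/\xi)/\delta^2)}$ (Kearns and Mansour) | $(1/\xi)^{\frac{\ln 2}{2\delta^2}+10}$ |
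| Matusita | exponent $32/\delta^2$ for GTs; for DTs, $4/\delta^2$ (Nock and Henecka) and $\sim 1/(2\delta^2)$ (Grossmann) | exact, with exponent $\sigma^*\le\frac{\ln 2}{2\delta^2}$ |
| Regular | exponential, if the curvature is bounded below (Blanc et al.; Mansour et al.) | exponent $\frac{\ln 2}{2}\left(\frac1\delta+O(1)\right)^2$ |

*Table 1: Number of splits sufficient to reach level $\xi$. The supervised bounds were stated for the classification error. Ours bound the risk, which for the three named losses is at least twice the error.*

The earlier proofs follow the risk being minimised and bound its decrease by averaging over the leaves. We follow a second quantity, which the algorithm never computes: the sum of the leaves' Matusita risks, each raised to a power slightly below one. Sums of this kind are classical in coding, as in Kraft's inequality. The new fact is that a split chosen greedily for *another* loss cannot increase this sum, even when that split has almost no advantage.

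Proofs not given in the main text are in the Appendix.

## 2 Basic definitions

We write $\bar z:=1-z$. The domain $\mathcal X$ carries the uniform probability measure $\mathrm U$ and the measure $\mathrm P\ll\mathrm U$ of real observations. The user fixes a prior $\pi\in(0,1)$. The *binary task* $(\pi,\mathrm P,\mathrm U)$ is to tell real observations, drawn with probability $\pi$, from uniform ones.

Throughout, $\delta\in(0,1/2)$ and
$$m_0:=2\sqrt{\pi\bar\pi}\le 1,\qquad \rho:=\sqrt{1-4\delta^2},\qquad \sigma^*:=\frac{\ln 2}{\ln(1/\rho)}.$$
Since $z\le-\ln(1-z)\le z/(1-z)$ on $[0,1)$,
$$\frac{\ln 2}{2\delta^2}-2\ln 2\;\le\;\sigma^*\;\le\;\frac{\ln 2}{2\delta^2}.\tag{1}$$

## 3 Models

**Architectures.** A *tree* $h$ is a rooted binary tree whose internal nodes, or *splits*, carry predicates from a fixed class. Its leaves $\lambda$ partition $\mathcal X$ into cells $\mathcal X_\lambda$. It is *axis-parallel* if each predicate depends on one variable.

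**Definition 1** (Nock and Guillame-Bert, 2022). A *generative tree* over $h$ attaches a Bernoulli probability to each split. It generates an observation by walking randomly to a leaf and sampling uniformly in its cell. The *copycat* of $h$ is the GT whose measure $\mathrm G$ satisfies $\mathrm G(\mathcal X_\lambda)=\mathrm P(\mathcal X_\lambda)$ at every leaf.

**Leaf statistics.** For a leaf $\lambda$, let
$$p_\lambda:=\pi\mathrm P(\mathcal X_\lambda),\quad u_\lambda:=\bar\pi\mathrm U(\mathcal X_\lambda),\quad w_\lambda:=p_\lambda+u_\lambda,\quad q_\lambda:=\frac{p_\lambda}{w_\lambda},\quad m_\lambda:=2\sqrt{p_\lambda u_\lambda}.$$
The leaf is *impure* if $m_\lambda>0$. The *pair* $(a,b)$ of a predicate at an impure leaf consists of the probabilities that it is true under $\mathrm P(\cdot\mid\mathcal X_\lambda)$ and $\mathrm U(\cdot\mid\mathcal X_\lambda)$, respectively.

## 4 Loss functions involved

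**Losses for the discriminator.** A strictly proper loss $\ell$ enters only through its pointwise Bayes risk $L:[0,1]\to\mathbb R_+$ (Reid and Williamson, 2011). We assume that $L$ is continuous, that $L(0)=L(1)=0$, and that $L''$ is continuous and negative on $(0,1)$. The square, log and Matusita losses have
$$L_{\rm sq}(q)=4q\bar q,\qquad L_{\log}(q)=-q\log_2q-\bar q\log_2\bar q,\qquad L_{\rm M}(q)=2\sqrt{q\bar q}.$$
The first two are the Gini and entropy criteria (Breiman et al., 1984; Quinlan, 1993).

The perspective $F(p,u):=(p+u)L(p/(p+u))$, with $F(0,0):=0$, is concave, positively homogeneous and nondecreasing in each argument. The risk of a leaf, the risk of a tree and the Bayes risk of the task are
$$r_\lambda:=F(p_\lambda,u_\lambda),\qquad R(h):=\sum_\lambda r_\lambda,\qquad R^*:=\mathbb E_{\mathrm U}\,F\!\left(\pi\frac{d\mathrm P}{d\mathrm U},\bar\pi\right).$$
For Matusita's loss, $r_\lambda=m_\lambda$. Splitting $\lambda$ with a predicate of pair $(a,b)$ decreases the risk by the *gain*
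$$\Gamma_\lambda(a,b):=r_\lambda-F(ap_\lambda,bu_\lambda)-F(\bar ap_\lambda,\bar bu_\lambda)\ge0 .$$
We write $\Gamma_\lambda$ for the largest gain available at $\lambda$ and assume it is attained.

**Losses for the generator.** Let $f(z):=-F(\pi z,\bar\pi)$ and let $B_f$ be its Bregman divergence. The *likelihood ratio risk* of Nock and Guillame-Bert (2022) is
$$\mathbb D_\ell(\mathrm P,\mathrm G):=\mathbb E_{\mathrm U}\,B_f\!\left(\frac{d\mathrm P}{d\mathrm U}\,\Big\|\,\frac{d\mathrm G}{d\mathrm U}\right).$$
Its initial value $\mathbb D_\ell(\mathrm P,\mathrm U)=L(\pi)-R^*$ is the information of the binary task.

**Lemma 1.** *Every GT over $h$ satisfies $\mathbb D_\ell(\mathrm P,\mathrm G)\ge R(h)-R^*$, with equality for the copycat.*

The equality is due to Nock and Guillame-Bert (2022). The inequality is the optimality of conditional means for Bregman divergences (Banerjee et al., 2005). Appendix I.1 recalls the argument.

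For $\varepsilon\in[0,1]$, call a GT *$\varepsilon$-accurate* if $\mathbb D_\ell(\mathrm P,\mathrm G)\le\varepsilon\,\mathbb D_\ell(\mathrm P,\mathrm U)$. By Lemma 1, the copycat of $h$ is $\varepsilon$-accurate if and only if
$$R(h)\le L_\varepsilon:=\varepsilon L(\pi)+\bar\varepsilon R^*.\tag{2}$$
We assume $L_\varepsilon>0$. It plays the role of $\xi$ in Table 1.

**Regular losses.** We measure curvature relative to Matusita's loss.

**Definition 2.** Let $C>0$ and $K\ge1$. Put $\mu(z):=L''(q)/L_{\rm M}''(q)$, where $z=\ln(q/\bar q)$. The loss is *$(C,K)$-regular* if $\mu\le C$ and $\ln\mu$ is $K$-Lipschitz on $\mathbb R$.

Since $\mu=-2(q\bar q)^{3/2}L''(q)$, a loss is regular whenever $-L''$ extends to a positive $C^1$ function on $[0,1]$. So is every member $-L''(q)\propto q^{i-1}\bar q^{\,j-1}$ of the Beta family (Buja et al., 2005) with $i,j\ge-1/2$. This includes the three losses above, and asymmetric ones when $i\ne j$.

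## 5 Training $h$ and $G$

**Algorithm.** The discriminator is grown on the task $(\pi,\mathrm P,\mathrm U)$ by the greedy algorithm of Kearns and Mansour (1999). The tree $h_0$ is a single leaf. The tree $h_{t+1}$ is obtained from $h_t$ by a split of largest gain among all leaves and predicates, with arbitrary tie-breaking. If all leaves are pure, the risk is zero and $h_{t+1}:=h_t$. The generator $G_t$ is the copycat of $h_t$, and $R_t:=R(h_t)$.

**Definition 3.** A predicate is *$\delta$-weak* at an impure leaf if its pair satisfies $|a-b|\ge2\delta$. The *$\delta$-weak hypothesis assumption* ($\delta$-WHA) holds at a tree if each of its impure leaves admits a $\delta$-weak predicate.

Equivalently, the predicate or its negation has error at most $1/2-\delta$ on the leaf's balanced distribution. This is the assumption of Kearns and Mansour, restricted to those distributions. The predicate that the algorithm selects need not be $\delta$-weak.

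In this notation, the copycat theorem of Nock and Guillame-Bert (2022, Section 5.2) says that, with Matusita's loss and under the WHA, $G_T$ is $\varepsilon$-accurate once $T\ge(1/L_\varepsilon)^{32/\delta^2}$.

### 5.1 Convergence for the square and log losses

**Theorem 1.** *Let $\ell$ be the square loss or the log loss, and suppose the $\delta$-WHA holds at $h_0,\dots,h_{T-1}$. Then*
$$R_T\le m_0\,(T+1)^{-1/\sigma},\qquad \sigma:=\frac{\ln2}{2\delta^2}+10.$$
*In particular, $G_T$ is $\varepsilon$-accurate whenever $T+1\ge(m_0/L_\varepsilon)^{\sigma}$.*

We have $\sigma<3/\delta^2$ for every $\delta$, and $\sigma<\sigma^*+12$ by (1). Because $R_t$ never increases, the accuracy conclusion needs the WHA only until (2) is first met. The same applies to Theorems 2 and 3.

The proof rests on the following notion.

**Definition 4.** Let $\sigma>0$ and $\alpha:=\sigma/(\sigma+1)$. A pair $(a,b)$ is *$\sigma$-contracting* if
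$$(ab)^{\alpha/2}+(\bar a\bar b)^{\alpha/2}\le1.$$

**Lemma 2.** *Let $\sigma,\kappa>0$ and suppose $L\le L_{\rm M}$. Suppose that for every $t<T$:*

1. *the split made in $h_t$, if any, has a $\sigma$-contracting pair;*
2. *every impure leaf of $h_t$ satisfies $\Gamma_\lambda\ge\kappa\,r_\lambda^{\sigma+1}/m_\lambda^{\sigma}$.*

*Then $R_T\le m_0(1+\kappa\sigma T)^{-1/\sigma}$.*

*Proof.* Assume $R_T>0$ and fix $t<T$. A split replaces $m_\lambda$ by $m_\lambda\sqrt{ab}$ and $m_\lambda\sqrt{\bar a\bar b}$. Condition 1 therefore gives $\sum_\lambda m_\lambda^\alpha\le m_0^\alpha$ over the leaves of $h_t$.

Let $\Delta_t:=R_t-R_{t+1}=\max_\lambda\Gamma_\lambda$. Condition 2 gives $r_\lambda\le m_\lambda^\alpha(\Delta_t/\kappa)^{1-\alpha}$ at every leaf. Summing over the leaves,
$$R_t\le m_0^\alpha(\Delta_t/\kappa)^{1-\alpha},\quad\text{that is,}\quad \Delta_t\ge\kappa R_t^{\sigma+1}/m_0^\sigma.\tag{3}$$
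By convexity of $z\mapsto z^{-\sigma}$,
$$R_{t+1}^{-\sigma}\ge R_t^{-\sigma}+\sigma R_t^{-\sigma-1}\Delta_t\ge R_t^{-\sigma}+\kappa\sigma m_0^{-\sigma}.$$
Sum over $t$ and use $R_0\le m_0$. ∎

Condition 2 lets the relative gain $\Gamma_\lambda/r_\lambda$ be as small as a large power of $r_\lambda/m_\lambda$. Small relative gains at nearly pure leaves are what made the earlier bounds superpolynomial. The next two lemmas supply both conditions.

**Lemma 3.** *For the square or log loss, suppose an impure leaf $\lambda$ admits a $\delta$-weak predicate. Then*
$$\Gamma_\lambda\ge\frac{2\delta^2}{\ln2}\cdot\frac{r_\lambda^3}{m_\lambda^2},$$
*and the pair of every predicate of largest gain at $\lambda$ satisfies*
$$(a-b)^2\ge16\,\delta^2\min\{a\bar a,\,b\bar b\}.\tag{4}$$
*Both losses also satisfy $L\le L_{\rm M}$.*

Proof in Appendix I.2. Inequality (4) says that one of the two $\chi^2$ divergences between the Bernoulli laws $a$ and $b$ is at least $16\delta^2$. The greedy split may lose the advantage of the weak predicate, but it keeps this much.

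**Lemma 4.** *Every pair satisfying (4) is $\sigma$-contracting for $\sigma=\ln2/(2\delta^2)+10$.*

Proof in Appendix I.3.

*Proof of Theorem 1.* Take $\kappa=2\delta^2/\ln2$, so that $\kappa\sigma\ge1$. Lemmas 3 and 4 give condition 1 of Lemma 2. Lemma 3 gives condition 2, since $r_\lambda\le m_\lambda$ and $\sigma\ge2$. The last claim follows from (2). ∎

The bound on $R_T$ uses neither the uniformity of $\mathrm U$ nor $\mathrm P\ll\mathrm U$, so it holds for any two class distributions. Both losses satisfy $L(q)\ge2\min\{q,\bar q\}$, which gives a supervised consequence.

**Corollary 1.** *Under the $\delta$-WHA, greedy top-down induction with the Gini or entropy criterion has classification error at most $\frac12(T+1)^{-1/\sigma}$ after $T$ splits, with $\sigma$ as in Theorem 1.*

**Remark 1.** The order of the splits matters little. Suppose leaves are visited in any order, such as heaviest first. Each is split by its best predicate provided the gain is at least $\kappa L_\varepsilon^{\sigma+1}$, until no leaf qualifies. Since $R_0\le1$, there are at most $\kappa^{-1}(1/L_\varepsilon)^{\sigma+1}$ splits. Under the WHA, the argument for (3) shows that the final risk is at most $L_\varepsilon$.

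### 5.2 Convergence for regular losses

**Theorem 2.** *Let $\ell$ be $(C,K)$-regular, and suppose the $\delta$-WHA holds at $h_0,\dots,h_{T-1}$. Then*
$$R_T\le C\,m_0\left(1+\frac{T}{2\cdot16^{K}}\right)^{-1/\sigma_K},\qquad\sigma_K:=\frac{\ln2}{2}\left(\frac1\delta+50K\right)^2.$$
*In particular, $G_T$ is $\varepsilon$-accurate whenever $T\ge2\cdot16^K(Cm_0/L_\varepsilon)^{\sigma_K}$.*

Proof in Appendix I.4. For any fixed regular loss, $\sigma_K/\sigma^*\to1$ as $\delta\to0$. Strict properness, symmetry and differentiability alone do not give a polynomial rate.

**Lemma 5.** *Take the symmetric loss with $-L''(q)=e^{-1/(q\bar q)}$, the prior $\pi=1/2$ and single-variable predicates. For every small enough $\varepsilon>0$, there is a measure $\mathrm P$ on a cube such that the $\frac16$-WHA holds until $G_t$ is $\varepsilon$-accurate, and this takes at least $\frac12e^{1/(8\varepsilon)}$ splits.*

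Proof in Appendix I.5.

### 5.3 The exact rate for Matusita's loss, and optimality

Define
$$\phi(T):=1-(1-\rho)\sum_{i=1}^T\left(\frac\rho2\right)^{\lfloor\log_2i\rfloor}.$$

**Theorem 3.** *Let $\ell$ be Matusita's loss, and suppose the $\delta$-WHA holds at $h_0,\dots,h_{T-1}$. Then $R_T\le m_0\,\phi(T)$. Moreover,*
$$(1+T)^{-1/\sigma^*}\le\phi(T)\le(1+T/2)^{-1/\sigma^*},\tag{5}$$
*so $G_T$ is $\varepsilon$-accurate whenever $T\ge2\left((m_0/L_\varepsilon)^{\sigma^*}-1\right)$.*

Proof in Appendix I.6. It also covers the rule that splits a leaf of largest risk with any $\delta$-weak predicate, in which case nothing is assumed at the other leaves.

The factor $\rho$ per split is the classical one of AdaBoost (Schapire and Singer, 1999). Grossmann (2006) combined it with averaging over the leaves to obtain a bound of order $T^{-(1-\rho)}$; see also Mansour and McAllester (1999). Theorem 3 lowers the resulting exponent by a factor tending to $\ln2$ as $\delta\to0$, and the next theorem shows that nothing more can be gained.

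Let $\mathrm P_n$ be the product measure on $[0,1]^n$ in which each variable has density $\frac{1+2\delta}{1-2\delta}$ on $[0,\frac12-\delta]$ and the reciprocal density elsewhere. Let $\nu:=\frac12\ln\frac{1+2\delta}{1-2\delta}$.

**Theorem 4.** *On the task $(\pi,\mathrm P_n,\mathrm U)$ with single-variable predicates, the $\delta$-WHA holds at every tree with fewer than $n$ splits. For every loss, $R^*\to0$ as $n\to\infty$, and every axis-parallel tree $h$ with $T$ splits satisfies*
$$R(h)\ge L(\pi)\,(T+1)^{-1/\sigma^*}\exp\left(-\nu\sqrt{\log_2(T+1)}\right).\tag{6}$$
*For Matusita's loss, $R(h)\ge m_0\,\phi(T)$.*

Proof in Appendix I.7. For $n\ge T$, the risk bound of Theorem 3 is therefore an equality.

For any loss, fix $\delta$ and take $n$ large enough that $L_\varepsilon\le2\varepsilon L(\pi)$. By Lemma 1 and (6), every $\varepsilon$-accurate axis-parallel GT then has at least $(1/L_\varepsilon)^{\sigma^*-o(1)}$ splits as $\varepsilon\to0$, whatever its Bernoulli probabilities.

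That trees need size exponential in $1/\delta^2$ was observed by Kearns and Mansour (1999), following Freund (1995). Independent errors are the usual hard case and are also discussed by Grossmann (2006). Theorem 4 supplies the sharp constant, and allows arbitrary tests on continuous variables.

## 6 Discussion and Conclusion

The copycat guarantee does not depend on Matusita's loss. The square and log losses achieve the optimal exponent up to an additive constant, and all regular losses achieve it to leading order. Matusita's loss gives the best guarantee of the three for a single split at a nearly pure leaf, but this does not add up to a better leading exponent.

Like the theorem they improve, our results assume the WHA and exact leaf masses, and do not address generalisation. The lower bound concerns single trees and does not limit generative forests. We leave open the exact additive constant for the square and log losses, and a full characterisation of the losses that admit a polynomial rate.

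---

# Appendix

## I Appendix on proofs

### I.1 Proof of Lemma 1

Let $g:=d\mathrm P/d\mathrm U$. Let $g_h$ be its $\mathrm U$-average on each cell, which is the density of the copycat. The density $\tilde g$ of any GT over $h$ is constant on cells. Expanding $B_f(z\|z')=f(z)-f(z')-(z-z')f'(z')$ cell by cell, with $B_f(0\|0)=0$, gives
$$\mathbb E_{\mathrm U}B_f(g\|\tilde g)=\mathbb E_{\mathrm U}[f(g)-f(g_h)]+\mathbb E_{\mathrm U}B_f(g_h\|\tilde g).$$
The first term is $R(h)-R^*$. The second is nonnegative and vanishes when $\tilde g=g_h$. ∎

### I.2 Proof of Lemma 3

We drop the index $\lambda$. A pair with $a=b$ has zero gain. For $a\ne b$, we claim that there is a $\tau$ strictly between $a$ and $b$ such that
$$\Gamma(a,b)=A\cdot\frac{(a-b)^2}{\tau\bar\tau},\qquad A:=\begin{cases}w\,L_{\rm M}(q)^4/4&\text{(square loss)},\\ w\,L_{\rm M}(q)^2/(8\ln2)&\text{(log loss)}.\end{cases}\tag{7}$$

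Let $\tau_0:=qa+\bar qb$. The children have relative weights $\tau_0$ and $\bar\tau_0$, and posteriors $q+q\bar q(a-b)/\tau_0$ and $q-q\bar q(a-b)/\bar\tau_0$.

For the square loss, the gain is $4w$ times the variance of the child's posterior. It equals $4wq^2\bar q^2(a-b)^2/(\tau_0\bar\tau_0)$, which is (7).

For the log loss, the gain is $w$ times the mutual information between label and predicate. By the symmetry of mutual information and the remainder formula for linear interpolation,
$$\Gamma(a,b)=w\left[L_{\log}(\tau_0)-qL_{\log}(a)-\bar qL_{\log}(b)\right]=-\tfrac12\,w\,q\bar q\,(a-b)^2L_{\log}''(\tau)$$
for some $\tau$ strictly between $a$ and $b$. Since $L''_{\log}(\tau)=-1/(\tau\bar\tau\ln2)$, this is (7).

The factor $A$ depends only on the leaf. Applying (7) to a $\delta$-weak predicate and using $\tau\bar\tau\le1/4$ gives $\Gamma_\lambda\ge16\delta^2A$. Applying (7) to a predicate of largest gain then gives $(a-b)^2\ge16\delta^2\tau\bar\tau$. By concavity, $\tau\bar\tau\ge\min\{a\bar a,b\bar b\}$, which proves (4).

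It remains to bound $16\delta^2A$. For the square loss, $L=L_{\rm M}^2\le L_{\rm M}$ and $16\delta^2A=4\delta^2r^3/m^2$, where $4\ge2/\ln2$.

For the log loss, we use the inequality $L_{\log}(q)\le(4q\bar q)^{1/\ln4}$, valid on $[0,1]$ (Topsøe, 2001). As $1/\ln4>2/3$, it gives $L_{\log}\le L_{\rm M}^{4/3}\le L_{\rm M}$. Hence
$$16\delta^2A=\frac{2\delta^2}{\ln2}\,wL_{\rm M}(q)^2\ge\frac{2\delta^2}{\ln2}\cdot\frac{wL_{\log}(q)^3}{L_{\rm M}(q)^2}=\frac{2\delta^2}{\ln2}\cdot\frac{r^3}{m^2}.\qquad∎$$

### I.3 Proof of Lemma 4

If $a$ or $b$ belongs to $\{0,1\}$, one term in Definition 4 vanishes and the pair is contracting for every $\sigma$. For $a,b\in(0,1)$, put
$$c:=\sqrt{ab}+\sqrt{\bar a\bar b},\quad s:=\frac{\min\{\sqrt{ab},\sqrt{\bar a\bar b}\}}{c},\quad v:=2\sqrt{s\bar s},\quad H_\alpha:=\frac{\ln(s^\alpha+\bar s^\alpha)}{1-\alpha}.$$

**Lemma A.** *The pair is $\sigma$-contracting if and only if $H_\alpha\le\sigma\ln(1/c)$. If $\sigma\ge2$, then*
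$$\text{(i) } H_\alpha\le\ln(1+v),\qquad\text{(ii) } H_\alpha\le3(v^2/4)^{2/3},\qquad\text{(iii) } H_\alpha\le s\left(1+s^{\alpha-1}\ln\tfrac1s\right).$$

*Proof.* The sum in Definition 4 equals $c^\alpha e^{(1-\alpha)H_\alpha}$, which gives the equivalence.

The Rényi entropy $H_\alpha$ is nonincreasing in $\alpha$, and $\alpha\ge2/3$. Claim (i) follows from $H_{1/2}=\ln(1+v)$. Claim (ii) follows from $H_{2/3}=3\ln(s^{2/3}+\bar s^{2/3})$ and $s^{2/3}+\bar s^{2/3}\le1+(s\bar s)^{2/3}$.

For (iii), the bound $\bar s^\alpha\le1-\alpha s$ gives
$$(1-\alpha)H_\alpha\le s^\alpha-\alpha s=s\left(s^{\alpha-1}-1\right)+(1-\alpha)s.$$
Now apply $e^z-1\le ze^z$ with $z=(1-\alpha)\ln(1/s)$. ∎

Let $a,b\in(0,1)$ satisfy (4), so that $a\neq b$. The hypothesis and conclusion are invariant under exchanging $a$ with $b$, and under replacing $(a,b)$ by $(\bar a,\bar b)$. We may thus assume $b<a$ and $a+b\le1$. Then (4) reads $a-b\ge4\delta\sqrt{b\bar b}$.

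**A change of variables.** Write $a=\sin^2\theta_a$ and $b=\sin^2\theta_b$ with acute angles, and let $\theta_\pm:=\theta_a\pm\theta_b$. Then $0<\theta_-<\theta_+\le90^\circ$, and
$$c=\cos\theta_-,\quad\sqrt{\bar a\bar b}-\sqrt{ab}=\cos\theta_+,\quad a-b=\sin\theta_+\sin\theta_-,\quad2\sqrt{b\bar b}=\sin(\theta_+-\theta_-).$$
Put $X:=\cot\theta_-$, $Z:=\cot\theta_+$ and $D:=1/(2\delta)$. Dividing the hypothesis by $\sin\theta_+\sin\theta_-$ gives $1\ge2\delta(X-Z)$. Therefore
$$0\le Z<X\le Z+D,\qquad v^2=1-\frac{\cos^2\theta_+}{\cos^2\theta_-}=\frac{X^2-Z^2}{X^2(1+Z^2)}.\tag{8}$$

Let $\eta:=H_\alpha/\ln2\le1$. We shall show that
$$\eta X^2\le D^2+6.1.\tag{9}$$
This suffices. Indeed, $\ln(1+z)\ge2z/(2+z)$ gives $\ln(1/c)=\frac12\ln(1+X^{-2})\ge1/(2X^2+1)$, and so
$$\frac{H_\alpha}{\ln(1/c)}\le(2\eta X^2+1)\ln2\le(2D^2+13.2)\ln2\le\frac{\ln2}{2\delta^2}+10.$$

**Case 1: $Z\le2$.** If $Z=0$, then $X\le D$ and (9) holds. Otherwise let $k:=\sqrt{1+Z^2}\in(1,\sqrt5]$. By (8), $v\le1/k$. Lemma A(i) and the tangent bound $\ln(1+v)\le\ln2-(1-v)/2$ give
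$$\eta\le\eta_1:=1-\frac{k-1}{2k\ln2}\in(0,1).$$
By Cauchy–Schwarz, $X^2\le(D+Z)^2\le D^2/\eta_1+Z^2/(1-\eta_1)$. Hence
$$\eta X^2\le D^2+\frac{(k^2-1)\eta_1}{1-\eta_1}=D^2+(k+1)\big(1+(2\ln2-1)k\big)\le D^2+3.24\cdot1.87,$$
which implies (9).

**Case 2: $Z>2$.** Lemma A(ii) gives $\eta^{3/2}\le\frac14(3/\ln2)^{3/2}v^2\le2.26\,v^2$. From (8) and $3DZ\le1.2D^2+2Z^2$,
$$v^2X^3=\frac{(X-Z)X(X+Z)}{1+Z^2}\le\frac{D(D+Z)(D+2Z)}{1+Z^2}\le\frac{D(2.2D^2+4Z^2)}{1+Z^2}\le D(0.44D^2+4).$$
Thus $(\eta X^2)^{3/2}\le D^3(1+9.04/D^2)$. Since $(1+z)^{2/3}\le1+2z/3$, we obtain $\eta X^2\le D^2+6.03$, which implies (9). ∎

### I.4 Proof of Theorem 2

Dividing $L$ by $C$ does not change the algorithm, so assume $C=1$. Write $\sigma:=\sigma_K$, and define $d$ and $\gamma$ by
$$1/d:=1/\delta+18K,\qquad\gamma:=2d^2e^{-9Kd}.$$
Then $18Kd\le1$, and every $\delta$-weak predicate is $d$-weak. We have $\sigma=\frac{\ln2}{2d^2}(1+32Kd)^2$. As $e^z\le1+(e-1)z$ on $[0,1]$, we also have $e^{18Kd}\le1+32Kd$. Hence
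$$\sigma\gamma\ge e^{27Kd}\ln2,\qquad\sigma\ge\frac1{3d^2}\ge108K.\tag{10}$$
Fix an impure leaf that admits a weak predicate. Drop its index and let $z:=\ln(q/\bar q)$.

**Step 1: comparison with Matusita's gain.** A pair $(a,b)$ produces children whose posteriors have logits $z+\ln(a/b)$ and $z+\ln(\bar a/\bar b)$. Its gain is $w$ times the gap at $q$ between $L$ and the chord through these posteriors. By concavity, moving either posterior towards $q$ cannot increase the gain.

For $a,b\in(0,1)$, let $Y:=\max\{|\ln(a/b)|,|\ln(\bar a/\bar b)|\}$. By regularity, both $L-e^{-KY}\mu(z)L_{\rm M}$ and $e^{KY}\mu(z)L_{\rm M}-L$ are concave between the two posteriors. The gain for Matusita's loss is $m(1-c)$, with $c$ as in Appendix I.3. Therefore
$$e^{-KY}\mu(z)\,m\,(1-c)\le\Gamma(a,b)\le e^{KY}\mu(z)\,m\,(1-c).\tag{11}$$

**Step 2: the gain of a weak predicate.** After negating the predicate if necessary, its pair has $a-b\ge2d$. Put
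$$\beta_+:=\min\left\{\frac{a-b}{a+b},4d\right\},\qquad\beta_-:=\min\left\{\frac{a-b}{\bar a+\bar b},4d\right\}.$$
Each fraction is at least $d$, and their product is at least $4d^2$. So $\beta_+\beta_-\ge4d^2$, whether or not truncation occurs.

Let $\tau:=\beta_-/(\beta_++\beta_-)$, $a':=\tau(1+\beta_+)$ and $b':=\tau(1-\beta_+)$. Then $1-a'=\bar\tau(1-\beta_-)$ and $1-b'=\bar\tau(1+\beta_-)$. The posteriors produced by $(a',b')$ lie between those produced by $(a,b)$, so $\Gamma(a,b)\ge\Gamma(a',b')$. For the pair $(a',b')$,
$$1-c'\ge\frac{\tau\beta_+^2+\bar\tau\beta_-^2}{2}=\frac{\beta_+\beta_-}{2}\ge2d^2,\qquad Y'\le\ln\frac{1+4d}{1-4d}\le\frac{8d}{1-16d^2}\le9d.$$
The lower bound in (11) now gives
$$\Gamma_\lambda\ge\gamma\,\mu(z)\,m.\tag{12}$$

**Step 3: a predicate of largest gain is contracting.** Now let $(a,b)$ be the pair of such a predicate. As in Appendix I.3, we may assume $a,b\in(0,1)$. By (11) and (12), $1-c\ge\gamma e^{-KY}$.

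Suppose the pair is not $\sigma$-contracting. Then, by Lemma A,
$$H_\alpha>\sigma\ln(1/c)\ge\sigma(1-c).\tag{13}$$
Together with (10) and Lemma A(i), this gives
$$e^{27Kd-KY}\ln2<H_\alpha\le\min\{\ln2,\,2\sqrt s\}.$$
It follows that
$$Y>27d,\qquad\ln(1/s)\le2KY+3.\tag{14}$$
Inequality (13) also gives $c>2^{-1/\sigma}>0.99$.

Since $1-\alpha\le1/(108K)$, Lemma A(iii) and (14) give
$$H_\alpha\le s\,(4+2KY)\,e^{Y/54+1/36}\le1.03\,s\,(4+2KY)\,e^{Y/8}.$$
In the other direction, we have the identity
$$1=\sqrt{ab}\,\cosh\left(\tfrac12\ln\tfrac ab\right)+\sqrt{\bar a\bar b}\,\cosh\left(\tfrac12\ln\tfrac{\bar a}{\bar b}\right).$$
Both square roots are at least $cs$, so
$$1-c\ge cs\left(\cosh\tfrac Y2-1\right)=8cs\,\sinh^2\tfrac Y8\,\cosh^2\tfrac Y8\ge\frac{cs\,Y^2e^{Y/8}}{16}.$$
Substituting these two bounds in (13) yields $\sigma Y^2<17(4+2KY)$. With $j:=Y/d$, (10) and $18Kd\le1$ then give $j^2/3<68+2j$. This is false for $j>27$, which contradicts (14). Condition 1 of Lemma 2 therefore holds.

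**Step 4: condition 2.** The standard integral representation of a concave function vanishing at $0$ and $1$ is
$$L(q)=\int_0^1\min\{q\bar x,\bar qx\}\,(-L''(x))\,dx.$$
Substituting $\ln(x/\bar x)=z+y$ turns it into
$$\frac{L(q)}{L_{\rm M}(q)}=\frac14\int_{\mathbb R}e^{-|y|/2}\mu(z+y)\,dy.$$
As $\mu\le1$, this shows that $L\le L_{\rm M}$. Moreover,
$$\mu(z+y)\le\mu(z+y)^{1/(4K)}\le\mu(z)^{1/(4K)}e^{|y|/4},$$
so $r/m\le2\mu(z)^{1/(4K)}$. Using (12), $r\le m$ and $\sigma+1\ge4K$, we get
$$\Gamma_\lambda\ge16^{-K}\gamma\,m\,(r/m)^{4K}\ge16^{-K}\gamma\,r^{\sigma+1}/m^\sigma.$$
Lemma 2 applies with $\kappa=16^{-K}\gamma$, and $\kappa\sigma\ge16^{-K}/2$ by (10). ∎

### I.5 Proof of Lemma 5

Let $\zeta:=4\varepsilon$, $\eta:=e^{-1/(2\zeta)}$ and $g(v):=F(1/2,v/2)$. The function $g$ is concave, with $g(0)=0$, $g(1)=L(1/2)$ and $g'(1)=g(1)/2$. Choose $n$ such that $g(\zeta\bar\eta^{\,n})\le\varepsilon g(1)$.

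Let $\mathrm P$ be the product measure on $[0,1]^{n+2}$ with these marginals:

- $x_0$ is uniform on $[0,\zeta]$;
- $x_1,\dots,x_n$ are uniform on $[0,\bar\eta]$;
- $x_{n+1}$ has density $2$ on $[0,1/3]$ and $1/2$ elsewhere.

The predicate $x_{n+1}\le1/3$ is $\frac16$-weak as long as $x_{n+1}$ has not been tested.

Each marginal density takes two values. By strict concavity, the best test on an unused variable is the one separating these values, and it is unique up to negation and null sets. After that test, the variable offers zero gain.

At the root, as $\varepsilon\to0$, the gain of $x_0$ tends to $g(1)$ and that of $x_1,\dots,x_n$ tends to $0$. The gain of $x_{n+1}$ is a constant smaller than $g(1)$. So $x_0$ is chosen when $\varepsilon$ is small.

Suppose now that the only impure leaf has $(p,u)=(1/2,v/2)$ with $v\le\zeta$. An unused variable among $x_1,\dots,x_n$ offers the gain
$$g(v)-g(\bar\eta v)\ge\eta v\,g(1)/2.$$
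A test on $x_{n+1}$ keeps both posteriors in $[1-2v,1]$, where $-L''\le\eta$. Its gain is thus at most $\frac12\eta(2v)^2$, which is smaller once $\zeta<g(1)/4$.

By induction, the algorithm uses all of $x_1,\dots,x_n$ before $x_{n+1}$, and
$$R_t=g(\zeta\bar\eta^{\,t-1})\ge4\varepsilon\,\bar\eta^{\,t-1}g(1)\qquad(1\le t\le n+1).$$
We have $R^*\le R_{n+1}\le\varepsilon g(1)\le L_\varepsilon\le2\varepsilon g(1)$. So $G_{n+1}$ is $\varepsilon$-accurate, and the WHA holds up to that point. Accuracy at a step $t\le n+1$ requires $\bar\eta^{\,t-1}\le1/2$, hence $t\ge1/(2\eta)$ by Bernoulli's inequality. ∎

### I.6 Proof of Theorem 3

**Properties of $\phi$.** For any binary tree,
$$\sum_{\text{leaves}}(\rho/2)^{\rm depth}=1-(1-\rho)\sum_{\text{splits}}(\rho/2)^{\rm depth}.$$
The $i$-th shallowest split has depth at least $\lfloor\log_2i\rfloor$, with equality when the tree is filled level by level. Hence
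$$\phi(k)=\min_{\text{trees with }k\text{ splits}}\ \sum_{\text{leaves}}(\rho/2)^{\rm depth}.\tag{15}$$
For $k\ge1$, the definition of $\phi$ and the decomposition of an optimal tree at its root give two facts:

- (a) $0\le\phi(k-1)-\phi(k)\le1-\rho$;
- (b) $\phi(k)=\frac\rho2\big(\phi(k')+\phi(k'')\big)$ for some $k',k''\ge0$ with $k'+k''=k-1$.

To prove (5), let $j:=\lfloor\log_2(T+1)\rfloor$. Then $\phi(T)\le\phi(2^j-1)=\rho^j=2^{-j/\sigma^*}$ and $2^j\ge1+T/2$, which gives the upper bound.

For the lower bound, let $N$ be the depth of the leaf reached by fair coin tosses in a tree with at most $T$ splits. Then $\mathbb EN$ is the entropy of that leaf in bits, so
$$\mathbb EN\le\log_2(T+1).\tag{16}$$
By Jensen's inequality, the sum in (15) is $\mathbb E\rho^N\ge\rho^{\mathbb EN}\ge(T+1)^{-1/\sigma^*}$.

**The gain of one step.** For Matusita's loss, $\Gamma_\lambda(a,b)=m_\lambda(1-c)$ with $c=\sqrt{ab}+\sqrt{\bar a\bar b}$. Since $\sqrt{a\bar b}+\sqrt{\bar ab}\le1$,
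$$1-c^2=\left(\sqrt{a\bar b}-\sqrt{\bar ab}\right)^2\ge(a-b)^2.$$
A $\delta$-weak predicate thus has $c\le\rho$, and every step satisfies
$$R_t-R_{t+1}\ge(1-\rho)\max_\lambda m_\lambda.\tag{17}$$
This is the only property of the algorithm used below.

**An exchange argument.** Assume $R_T>0$. Distribute the remaining splits among the leaves of $h_t$, and set
$$V_t:=\min\left\{\sum_\lambda m_\lambda\phi(k_\lambda)\;:\;k_\lambda\in\mathbb Z_{\ge0},\ \sum_\lambda k_\lambda=T-t\right\}.$$
Then $V_0=m_0\phi(T)$ and $V_T=R_T$, so it suffices to show that $V_{t+1}\le V_t$ for $t<T$.

Take an optimal allocation for $V_t$, and let $\lambda$ be the leaf that is split. By (17), the risks of its children satisfy $m'+m''\le\rho m_\lambda$.

If $k_\lambda\ge1$, take $k',k''$ from (b). The two ways of assigning them to the children have average cost
$$\tfrac12(m'+m'')\big(\phi(k')+\phi(k'')\big)\le m_\lambda\phi(k_\lambda),$$
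so one of them does not increase the sum.

If $k_\lambda=0$, give both children budget zero. This lowers the sum by $R_t-R_{t+1}$. Then remove one unit from some leaf $\lambda'$ with $k_{\lambda'}\ge1$. By (a), this raises the sum by at most $(1-\rho)m_{\lambda'}$, which by (17) is at most $R_t-R_{t+1}$.

In both cases, $V_{t+1}\le V_t$. ∎

### I.7 Proof of Theorem 4

A tree with fewer than $n$ splits leaves some variable $x_i$ untested. At each of its impure leaves, the predicate $x_i\le\frac12-\delta$ has pair $(\frac12+\delta,\frac12-\delta)$. So the WHA holds.

For Matusita's loss, $R^*=m_0\rho^n\to0$. The Bayes posterior therefore approaches $\{0,1\}$ in probability under the mixture $\pi\mathrm P_n+\bar\pi\mathrm U$. Since every $L$ is continuous and vanishes at $0$ and $1$, we get $R^*\to0$ for every loss.

**Reduction to bits.** Encode $x_i$ by a bit $z_i\in\{\pm1\}$, equal to $+1$ when $x_i\le\frac12-\delta$, and by its relative position $y_i\in[0,1]$ in the corresponding interval. Under both $\mathrm P_n$ and $\mathrm U$, the vector $y$ is uniform and independent of $z$.

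For fixed $y$, a test on $x_i$ is either constant or reveals $z_i$. Removing constant and repeated tests from $h$ gives a tree $h^y$ on the bits. It has at most $T$ splits and repeats no bit along a path.

Each $(p_\lambda,u_\lambda)$ is the average over $y$ of its conditional version. Concavity of $F$ gives $R(h)\ge\mathbb E_yR(h^y)$, so it suffices to bound $R(h^y)$.

**Trees on bits.** Note that $\frac12\pm\delta=\frac\rho2e^{\pm\nu}$. Consider a leaf of depth $N$ whose revealed bits sum to $S$. Its mass is $(\rho/2)^Ne^{\nu S}$ under $\mathrm P_n$ and $(\rho/2)^Ne^{-\nu S}$ under $\mathrm U$.

For Matusita's loss, its risk is $m_0(\rho/2)^N$. By (15) and the monotonicity of $\phi$, we get $R(h^y)\ge m_0\phi(T)$.

For a general loss, monotonicity and homogeneity of $F$ show that its risk is at least $L(\pi)(\rho/2)^Ne^{-\nu|S|}$. Draw the leaf using independent fair bits. Wald's identity gives $\mathbb ES^2=\mathbb EN$, so by Jensen's inequality,
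$$R(h^y)\ge L(\pi)\,\mathbb E\left[\rho^Ne^{-\nu|S|}\right]\ge L(\pi)\,\rho^{\mathbb EN}e^{-\nu\sqrt{\mathbb EN}}.$$
Inequality (16) now gives (6). ∎
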